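# Ballots of Intermediate Length Can Reverse the Moderating Effect of Instant Runoff Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Instant runoff voting (IRV) is often promoted as a way to elect moderates, and it is often run with ballots that let voters rank only $h$ of the $k$ candidates. Length $1$ gives plurality and length $k$ gives full IRV, so one might expect intermediate lengths to give intermediate outcomes. We show that in a standard spatial model they can give far more extreme outcomes than either.

Let sincere voters be normally distributed on a line, draw the candidates from the same distribution, and let $k$ grow. For $h=o(\log k)$, the winner is asymptotically distributed like a random candidate. For nearly full ballots, the winner is a moderate with high probability. But with high probability, at *every* length between $C\log k$ and $\varepsilon k$, the winner is one of the $O(h)$ most extreme candidates. This last result holds for every smooth distribution with regular tails, at least one of which tapers.

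In any dimension, for a narrower range of lengths, we show that the winner either approaches the maximum of an explicit function of the density or escapes to the fringe. It escapes for every positive, smooth, light-tailed density on the plane. For uniform voters on an interval, we also explain a transition near $h=k/2$ previously seen in simulation.

## 1 Introduction

In instant runoff voting (IRV), the candidate with the fewest votes is repeatedly eliminated, and each of that candidate's ballots moves to its highest-ranked remaining choice. A common argument for IRV is that these transfers favor moderates. Tomlinson, Ugander, and Kleinberg (2024) proved a version of this claim for voters on a line. With a symmetric unimodal electorate and full ballots, a candidate from the middle two-thirds wins whenever one runs. In contrast, with uniform voters and many uniformly random candidates, the plurality winner is asymptotically uniform.

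Many jurisdictions, however, limit the *ballot length* $h$, the number of candidates a voter may rank. Tomlinson, Ugander, and Kleinberg (2023) showed that this choice can matter enormously: for suitably built profiles on $k$ candidates, $k-1$ different candidates win at different lengths. They left open which length should be used. To make that choice, a designer needs to know *whom* a given length favors. A natural guess is that ballot length moves the outcome steadily from plurality to full IRV, so that each additional rank buys some moderation.

**Overview of Results.** We show that this guess can fail badly, and that the failure is typical rather than adversarial. Throughout, voters sincerely rank their $h$ nearest candidates. Suppose that voters follow a standard normal distribution and that $k$ candidates are drawn independently from it. As $k\to\infty$, we obtain the following picture, where $C,\varepsilon>0$ are constants and $\gamma>0$ is arbitrary but fixed.

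| Ballot length | Winner |
|---|---|
| $h=o(\log k)$ | asymptotically distributed like a random candidate |
| $C\log k\le h\le\varepsilon k$ | $\Theta(h)$ places from an end of the spectrum, with high probability |
| $h\ge(5/6+\gamma)k$ | in the middle two-thirds, with high probability |

The middle row is our main result (Theorem 1 and Corollary 1). For instance, at $h\approx\log^2k$ the winner is $(1+o(1))\sqrt{2\log k}$ standard deviations from the median voter, asymptotically as far as the most extreme candidate in the race. The plurality and full IRV winners stay at distance $O(1)$ in probability. The result needs only a standard regularity condition and one tapering tail, and it allows finitely many voters and arbitrary tie-breaking. The first row (Theorem 2) shows that $\log k$ is the right order for the onset of the effect. The last row follows readily from the known moderation argument.

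The uniform distribution does not taper. There we show that extremists win on a constant fraction of the intermediate lengths, measured on a logarithmic scale (Theorem 3). We also explain the transition near $k/2$ that Tomlinson et al. (2023) observed in this model (Theorem 4). Above $k/2$, the final pair is asymptotically unaffected by truncation. Above $10k/19$, so is the winner, unless the final round is nearly tied.

Finally, we treat smooth densities in any dimension $d$, for $h$ between roughly $k^{4/(d+4)}$ and $k/\operatorname{polylog}k$ (Theorem 5). The winner avoids every compact region on which an explicit function $\Phi$ of the density stays below its supremum. For light-tailed densities that are positive on the whole plane, $\Phi$ is unbounded above, so the winner is again an extremist.

The mechanism is as follows. A voter in a tail finds candidates sparser on the outer side, and so spends more ranks on the inner side. This imbalance fades toward the center, which leaves candidates a few multiples of $h$ places from the edge listed on more than their share of ballots. Since nearly all ballots are eventually exhausted, a small surplus decides the election. The difficulty is that any particular favored candidate may be eliminated early. We handle this by following transferred votes and showing that some nearby candidate inherits the surplus.

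## 2 Related work

The effect of truncation on the IRV winner has been studied through simulation and election data (Kilgour, Grégoire, and Foley 2020; Ayadi et al. 2019; Dickerson, Martin, and McCune 2024) and in the worst case (Tomlinson et al. 2023). McCune et al. (2026) simulate moderation under partial ballots with three or four candidates. Our model is that of Tomlinson et al. (2024), extended to unbounded supports and higher dimensions. We borrow their exclusion-zone argument for Proposition 1. Theorem 2 extends their result on uniform plurality elections and uses their idea of comparing the line with a circle.

The closest precedent for our mechanism is experimental. Elkind et al. (2017) found edge effects for the multiwinner Bloc rule in the plane. For Gaussian voters they also found an "inversion," in which winners come from a ring rather than the center. The Bloc score is what we call reach, and Lemma 5 quantifies this bias. The same quantity appears as "hubness" in nearest-neighbor search (Radovanović, Nanopoulos, and Ivanović 2010), and its expansion resembles bias calculations for variable-bandwidth kernels (Terrell and Scott 1992).

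Cheng, Dughmi, and Kempe (2018) study scoring rules with candidates drawn from the electorate, in worst-case metric spaces. Following votes through nested neighborhoods is a familiar way to bound the distortion of full-ballot IRV (Skowron and Elkind 2017; Anagnostides, Fotakis, and Patsilinakos 2022). Our Lemma 4 is in that spirit, but it must determine tallies to within a factor $1+o(1)$ while ballots are being exhausted.

## 3 Preliminaries

The $k$ candidates are distinct points of $\mathbb R^d$, and the voters form a probability measure. Each voter ranks the $h$ nearest candidates by distance. We assume that voters equidistant from two candidates have measure zero. We write $\alpha=h/k$. *With high probability* means with probability tending to $1$ as $k\to\infty$.

A *survivor* is a candidate not yet eliminated, and its *tally* is the share of all voters currently counted for it. A ballot listing no survivor is *exhausted*. Ties are broken arbitrarily, and in the same way in any two counts we compare. The count runs until one candidate remains. A candidate's *final tally* is its tally when it is eliminated or left alone. Its *reach* is the share of voters who list it.

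**Lemma 1.** *Final tallies are nondecreasing in elimination order. The winner's reach is at least every tally held during the count.*

*Proof.* A survivor's tally never falls, and each eliminated candidate has the smallest current tally. The winner's final tally equals its reach. ∎

**The line.** Label the candidates $x_1<\dots<x_k$, and put $x_j=-\infty$ for $j<1$ and $x_j=\infty$ for $j>k$. The *depth* of candidate $i$ is $\min(i,k+1-i)$.

The *bracket* of a survivor $i$ is the pair $(l,r)$. Here $l$ is the larger of $i-h$ and the previous survivor's index, if there is one. Likewise, $r$ is the smaller of $i+h$ and the next survivor's index. The voters counted for $i$ are exactly those in
$$\left(\frac{x_l+x_i}2,\ \frac{x_i+x_r}2\right).$$
The bracket $(i-h,i+h)$ gives the reach.

A distribution $F$ is *regular* if its density $f$ is positive and continuously differentiable on an open interval, vanishes elsewhere, and satisfies
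$$\frac{Ff'}{f^2}\to1-p_-\ \text{ at the left end},\qquad -\frac{(1-F)f'}{f^2}\to1-p_+\ \text{ at the right end}$$
for some real $p_-,p_+$. These are the von Mises conditions of extreme value theory. We call $F$ *tapered* if $p_-<1$ or $p_+<1$.

Normal distributions, their finite mixtures, logistic and Student distributions, and Beta distributions with a parameter above $1$ are regular and tapered. The uniform distribution is regular with $p_\pm=1$.

Candidates always lie in the interval where $f>0$. We write $u_i=F(x_i)$, $Q=F^{-1}$, and
$$m(u,v)=F\!\left(\frac{Q(u)+Q(v)}2\right).$$
Let $M_p(s,t)=((s^p+t^p)/2)^{1/p}$ be the power mean, with $M_0(s,t)=\sqrt{st}$.

**Lemma 2.** *Let $F$ be regular.*

1. *There is a constant $B_0$ with $\left|m(u,v)-\frac{u+v}2\right|\le \frac{B_0(v-u)^2}{\min(u,1-v)}$ for all $0<u<v<1$.*
2. *As $\alpha\to0$, $m(\alpha s,\alpha t)/\alpha\to M_{p_-}(s,t)$ uniformly on compact subsets of $(0,\infty)^2$.*

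*Proof.* Let $q=Q'$, so that $(\log q)'=-(f'/f^2)\circ Q$. Regularity gives $|(\log q)'(u)|\le B_0/\min(u,1-u)$ for some $B_0$. Thus $\log q$ varies on $[u,v]$ by at most $\theta=B_0(v-u)/\min(u,1-v)$. The point $w=m(u,v)$ satisfies $\int_u^wq=\int_w^vq$, so $(w-u)/(v-w)\in[e^{-\theta},e^\theta]$. Hence $|w-(u+v)/2|\le\frac{v-u}2\tanh(\theta/2)$, proving the first part.

Next, $u(\log q)'(u)\to p_--1$ as $u\to0$, so $q(\alpha s)/q(\alpha)\to s^{p_--1}$ locally uniformly. Therefore
$$\frac{Q(\alpha s)-Q(\alpha)}{\alpha q(\alpha)}\to\int_1^sy^{p_--1}\,dy$$
locally uniformly. Averaging the values at $s$ and $t$ and inverting this strictly increasing limit proves the second part. ∎

A probability measure $\mu$ is *$(\varepsilon,\alpha)$-close* to $F$ if $|\mu(I)-F(I)|\le\varepsilon(F(I)+\alpha)$ for every interval $I$. We apply this term to finite sets through their empirical measures. Closeness persists when $\alpha$ increases.

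**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $C'$ such that, with high probability, $n\ge k$ independent samples from $F$ are $(\varepsilon,C'\log k/k)$-close to $F$.*

*Proof.* Let $\alpha=C'\log k/k$, and cut the line into cells with masses between $\varepsilon\alpha/8$ and $\varepsilon\alpha/4$. For large $C'$, Chernoff and union bounds put every cell's empirical mass within a factor $1\pm\varepsilon$ of its true mass. Every interval consists of whole cells and at most two partial cells. ∎

## 4 Analysis of ballot truncation on a line

Our main theorem is deterministic. It applies whenever voters and candidates both resemble $F$ at the scale of a single ballot.

**Theorem 1.** *Let $F$ be regular and tapered. There are constants $\varepsilon,c,C>0$, depending only on $F$, with the following property. If $h\le\varepsilon k$, and the voters and the candidates are each $(\varepsilon,h/k)$-close to $F$, then the winner at ballot length $h$ has depth between $ch$ and $Ch$.*

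*Proof.* By reflection, assume $p=p_-<1$, and write $M=M_p$. We measure tallies in units of $\alpha$ and call $i/h$ the *position* of candidate $i$. Terms $o(1)$ tend to zero with $\varepsilon$, uniformly over the elections in the statement.

Expanding $M(s,s+1)=sM(1,1+1/s)$ in powers of $1/s$ gives
$$A(s):=M(s,s+1)-M(s-1,s)=1+\frac{1-p}{8s^2}+O(s^{-3}).$$
Fix $L\ge8$ so large that, with $\delta=(1-p)/(100L^2)$:

- $A(s)\ge1+3\delta$ on $[L/2,2L]$;
- both partial derivatives of $M$ lie in $[0.4,0.6]$ when $s,t\ge L/2$ and $|s-t|\le2$;
- $2(11/12)^{\lfloor L/4\rfloor}\le\delta\le1/3$.

For positions in $[L/2,2L]$, closeness gives $u_i=\alpha(i/h+o(1))$. By Lemma 2 and the closeness of the voters, a survivor at position $s$ whose bracket has positions $s_-,s_+$ in this range has tally
$$M(s,s_+)-M(s_-,s)+o(1).\tag{1}$$

*Step 1: some tally exceeds $1+\delta$.* Suppose not. Consider a candidate at position $s\in[L/2+2,2L-2]$ with final tally $t\ge1/3$. Write the positions of its final bracket as $s-1+g_-$ and $s+1-g_+$, where $g_\pm\in[0,1)$. Assume $g_+\ge g_-$; the other case is symmetric.

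By (1), $t\le0.6(2-g_--g_+)+o(1)$, so $1-g_-\ge1/4$. Also by (1),
$$t\ge A(s)-0.6(g_-+g_+)-o(1)\ge1+3\delta-1.2g_+-o(1).\tag{2}$$
Since $t\le1+\delta$, we have $g_+>0$. So the candidate is eliminated while it has a surviving neighbor at position $s+1-g_+$. Call this neighbor its *heir*.

The elimination moves the left end of the heir's bracket by at least $\min(1-g_-,g_+)\ge g_+/4$. The heir had tally at least $t$, and by (1) it gains at least $0.1g_+-o(1)$. By (2), its final tally $t'\ge t$ satisfies
$$1+3\delta-t'\le\tfrac{11}{12}(1+3\delta-t)+o(1).$$

Start from the last survivor with position in $[L,L+1]$. Its final bracket contains $[L,L+1]$, so its final tally is at least $0.4-o(1)\ge1/3$. Pass to an heir $\lfloor L/4\rfloor$ times. Each step changes the position by less than $1$, so we stay in $[L/2+2,2L-2]$. The last heir has final tally at least $1+2\delta-o(1)$, a contradiction. By Lemma 1, the winner's reach exceeds $1+\delta$.

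*Step 2: deep candidates have too little reach.* Suppose $i$ has depth at least $Ch$, where $C\ge4$. By closeness, $u_{i+h}-u_i$ and $u_i-u_{i-h}$ are both $\alpha(1+o(1))$, and $\min(u_{i-h},1-u_{i+h})\ge C\alpha/3$. Lemma 2 bounds the reach of $i$ by $1+6B_0/C+o(1)$. This is below $1+\delta$ for large $C$ and small $\varepsilon$.

*Step 3: so do the outermost candidates.* For every real $p$, we have $\lim_{c\to0}M_p(2c,1+2c)<1$. Choose $c$ so that $M_p(2c,1+2c)<1$ for both $p=p_-$ and $p=p_+$. If $i\le ch$ and $\varepsilon$ is small, then $u_i\le2c\alpha$ and $u_{i+h}\le(1+2c)\alpha$. The reach of $i$ is then at most $M_{p_-}(2c,1+2c)+o(1)<1$. The right end is handled by reflection. ∎

**Corollary 1.** *Let $F$ be regular and tapered, and draw the candidates independently from $F$. Let the voters be either $F$ itself or $n\ge k$ independent samples from $F$. There are constants $C',\varepsilon>0$ such that, with high probability, the winner has depth $\Theta(h)$ simultaneously for all $C'\log k\le h\le\varepsilon k$. In particular, $\Omega(\log k)$ different candidates win as $h$ varies.*

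*Proof.* Combine Theorem 1 and Lemma 3. For the last claim, let $h$ run through a geometric progression with ratio greater than $C/c$. ∎

For the standard normal distribution, $|Q(u)|\sim\sqrt{2\log(1/u)}$ as $u\to0$. So when $C'\log k\le h=o(k)$, the winner is at distance $(1+o(1))\sqrt{2\log(k/h)}$ from the median voter.

### 4.1 Very short ballots

Below length $\log k$, the advantage of the tails is smaller than the advantage of standing beside an unusually large gap between candidates. Such gaps are equally likely at every quantile.

**Theorem 2.** *Let the voters follow a regular distribution $F$, and draw the candidates independently from $F$. If $h=o(\log k)$, then the winner's location converges in distribution to $F$.*

*Proof.* Put $u_0=0$ and $u_{k+1}=1$. Write $u_{i+1}-u_i=E_i/S$, where $E_0,\dots,E_k$ are independent standard exponentials with sum $S$. We measure tallies in units of $1/S$.

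We compare the true count with a *circular count* on $k+1$ candidates indexed modulo $k+1$. In it, a survivor with bracket $(l,r)$ has tally
$$E(l,r)=\tfrac12(E_l+\dots+E_{r-1}).$$
By rotational symmetry, the circular winner's index is uniform. Since $\max_i|u_i-i/k|\to0$ in probability, it suffices to show that the two winners coincide with high probability.

Let $Y_i=E(i-h,i+h)$. Since $2Y_i$ is a sum of $2h=o(\log k)$ exponentials,
$$\Pr(Y_i\ge\beta\log k)\le k^{-2\beta+o(1)}\quad\text{for each fixed }\beta>0.\tag{3}$$
Set $y=(\log k)/200$, $D=\lceil k^{0.02}\rceil$, and $\zeta=k^{-0.39}$. Call $i$ *strong* if $Y_i\ge0.45\log k$, *weak* if $Y_i<y-1$, and a *wall* if $E(i-1,i+1)>y+1$. The following four statements hold with high probability.

(a) *For every candidate of depth at least $k^{0.4}/2$ and every bracket, the true and circular tallies differ by at most $\zeta$.* Indeed, all $Y_i$ are at most $\log k$ by (3), and $S\min(u_{i-h},1-u_{i+h})\ge k^{0.4}/4$ for these candidates. Lemma 2 bounds the difference by $O(k^{-0.4}\log^2k)$.

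(b) *Both winners are strong and have depth at least $k^{0.4}$.* Some $E_j$ with $k/4<j<3k/4$ exceeds $0.98\log k$, so both counts have a first-round tally above $0.48\log k$. By (3), every candidate of depth below $k^{0.4}$, including the extra one, has reach at most $2Y_i\le0.44\log k$ in either count. Every other candidate has reach at most $Y_i+\zeta$. Now apply Lemma 1, whose proof also covers the circular count.

(c) *Every $D$ consecutive indices contain a wall and a run of $h$ weak candidates.* An index is a wall with probability at least $e^{-2}k^{-0.01}$, and a run of $h$ indices is weak with probability $1-o(1)$. The window holds $\Omega(D)$ independent trials of the first kind and $\Omega(D/h)$ of the second. A union bound over windows proves the claim.

(d) *Let $i,j$ be strong, possibly equal. Consider $y$ and the numbers $E(l,r)$ with $2\le r-l\le2h$ and $l$ within $3D$ of $i$ or $j$. Any two of these differ by more than $2\zeta$.* Each difference involves some $E_n$ with coefficient $\pm1/2$. Given all the other exponentials, the event that $i$ and $j$ are strong is either impossible or of the form $E_n\ge a$. Conditioned on that event, $E_n$ has density at most $1$ by memorylessness. So each comparison fails with conditional probability at most $8\zeta$. By (3) and the independence of disjoint sums, the expected number of strong pairs is at most $k^{0.2+o(1)}$. The expected number of failures is thus at most $k^{0.2+o(1)}(Dh)^2\zeta=o(1)$.

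Assume (a)–(d), and fix a strong $i$ of depth at least $k^{0.4}$. We claim that $i$ has the same final bracket in both counts. On each side of $i$, choose a weak run within distance $D$, and beyond it a wall within distance $2D$.

Consider first the initial rounds, in which the eliminated tally is below $y$. The walls survive these rounds. So each count acts on the candidates between the walls without outside influence, removing the lowest for as long as its tally is below $y$. Distinct survivors have distinct brackets. Hence, by (a) and (d), both counts remove the same candidates there in the same order.

After these rounds the two weak runs are gone. The survivors between them are then more than $h$ indices from all other survivors. They again evolve without outside influence, and identically in both counts. This proves the claim.

Finally, distinct candidates have distinct final brackets: when the earlier one is eliminated, the later one is not strictly inside its bracket. If the two winners differed, (d) would put the circular winner's final tally more than $2\zeta$ above the other's in the circular count. By (a) and the claim, it would also be larger in the true count, contradicting Lemma 1. ∎

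### 4.2 Long ballots

At the other end, moderation returns. The proof adds one observation to the exclusion-zone argument of Tomlinson et al. (2024).

**Proposition 1.** *Let the voters follow a regular, symmetric, unimodal $F$, and draw the candidates independently from $F$. Fix $\gamma>0$. With high probability, for every $h\ge(5/6+\gamma)k$, the count equals the full-ballot count and the winner lies in $Z=[Q(1/6),Q(5/6)]$.*

*Proof.* A ballot lists $h$ consecutive candidates. So, with high probability, $Z$ contains candidates and every ballot lists all of them. No ballot is exhausted while one of them survives.

Center $F$ so that $Z=[-z,z]$. The last survivor $x$ in $Z$ holds an interval strictly containing $[(x-z)/2,(x+z)/2]$. By symmetry and unimodality, the latter has mass at least $F([0,z])=1/3$. So $x$ is never last among three or more survivors. It also beats any single rival outside $Z$, being closer to the median. ∎

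### 4.3 Uniform voters

Now let the voters be uniform on $[0,1]$, as in the simulations of Tomlinson et al. (2023). Here only a narrow band of candidates has a surplus in reach, and the count may skip over that band. We show that it cannot do so at all lengths.

A *gap* is an interval between adjacent survivors, or between an end of $[0,1]$ and the nearest survivor. Let $\sigma$ be the length of the longest initial gap. In the full-ballot count, eliminating a candidate with tally $t$ creates a gap of length at most $2t$. So, by Lemma 1,
$$\text{after an elimination with tally }t,\text{ every gap has length at most }\max(\sigma,2t).\tag{4}$$
The truncated count follows the full count until some gap contains $h$ eliminated candidates.

We also need the following inequalities. Suppose the full count eliminates a candidate at $z$ whose surviving neighbors are at $c<a$. Its tally $(a-c)/2$ is at most the tallies of $c$ and $a$. Hence
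$$z\ge a-2c,\qquad\text{and}\qquad b\ge a-c+z\ \text{ for every survivor }b>a.\tag{5}$$

**Theorem 3.** *Let the voters be uniform on $[0,1]$, with independent uniform candidates. There are constants $C,\varepsilon>0$ for which the following holds with high probability. For every $H\in[C\log k,\varepsilon k]$, there is $H'\in[H,512H]$ such that the winner has depth at most $h$ at every length $h\in[1.6H',1.8H']$.*

*Proof.* Let $y=H/k$. By Lemma 3, we may assume that $\sigma\le y$ and that, for $h\ge H$, any $h$ consecutive initial gaps have total length within $1\%$ of $h/k$. Let $v_1<v_2<\cdots$ be the successive leftmost survivors in the full count. By Proposition 1, this sequence ends at or beyond $1/6$. For small $\varepsilon$, all the terms used below therefore exist and precede the last.

First, $v_{j+1}\le7v_j+\sigma$. To see this, put $c=v_j$ and $a=v_{j+1}$. Let $z$ be the last candidate eliminated between $c$ and $a$, and $z'$ the last eliminated between $c$ and $z$. By (5),
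$$z\ge a-2c,\qquad z'\ge z-2c,\qquad a\ge z-c+z'.$$
Together these give $a\le7c$. If $z$ or $z'$ does not exist, then $a\le3c+\sigma$.

Second, comparing the tallies of $v_j$ and $v_{j+1}$ when $v_j$ is eliminated gives $v_{j+2}\ge2v_j+v_{j+1}$. So at least one of the ratios $v_{j+1}/v_j$ and $v_{j+2}/v_{j+1}$ is at least $2$.

Apply these facts to the first $v_j\ge y$, which is at most $8y$. We obtain a term $v\in[y,512y]$ whose predecessor is at most $v/2$. Let $H'=vk$ and $\alpha\in[1.6v,1.8v]$.

The predecessor of $v$ is eliminated with tally at most $3v/4$. By (4), all gaps up to that point have length at most $1.5v<0.99\alpha$. So $v$ also becomes leftmost in the truncated count. Its index $i$ is at most $h$, so every voter to its left lists it.

While the next survivor has index $j<i+h$, the tally of $v$ is $(v+x_j)/2$. The tally of $j$ is at most $(x_j+1.01\alpha-v)/2$, which is smaller. So $v$ survives until its tally is
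$$(v+x_{i+h})/2\ge v+0.495\alpha>1.05\alpha.$$
Candidates of depth greater than $h$ have reach at most $1.01\alpha$, so they lose by Lemma 1. ∎

The next theorem explains why simulated ballots longer than $k/2$ almost always give the full-ballot winner. Independent uniform candidates satisfy its spacing hypothesis almost surely.

**Theorem 4.** *Let the voters be uniform on $[0,1]$. Suppose $\max_i|x_i-i/k|\to0$ and $h/k\to\alpha_0>1/2$. For large $k$:*

1. *The truncated and full counts reach the same final pair.*
2. *If $\alpha_0>10/19$ and the full count's final margin is bounded away from zero, they elect the same winner.*

*For each $\alpha_0\in(1/2,10/19)$, the second conclusion fails for some evenly spaced candidates and some choice of tie-breaks.*

*Proof.* Among four or more survivors, the eliminated tally is at most $1/4$. By (4), all gaps have length at most $1/2$ while at least three candidates survive. No ballot is exhausted during these rounds, which proves the first part.

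Let $a<b$ be the final pair. At most one of the three gaps contains $h$ or more candidates, and if none does, the counts agree. If the middle gap does, each finalist loses $(b-a-\alpha_0)/2+o(1)$, so the margin changes by $o(1)$.

By symmetry, it remains to consider the left gap, where $a\ge\alpha_0-o(1)>1/2$. Then $a$ is the full-ballot winner, and the third-place candidate $c$ lies to its left. The elimination of $c$ gives $b\ge a+2c$. Some candidate lies between $c$ and $a$, since otherwise $b\ge3a-o(1)>1$. Applying (5) to the last such candidate eliminated gives $b\ge2a-3c$. Three times the first inequality plus twice the second gives $5b\ge7a$.

The truncated tallies are $(b-a+\alpha_0)/2+o(1)$ for $a$ and $1-(a+b)/2$ for $b$. So $a$ leads by
$$\frac{\alpha_0}2+b-1+o(1)\ge\frac{19\alpha_0}{10}-1-o(1),$$
which is positive when $\alpha_0>10/19$.

For tightness, rescale the interval to $[0,N]$ with $N=19\cdot2^j$, and place candidates at $1,\dots,N-1$. When $N$ is even, the order $3,5,\dots,N-3,1,N-1$ is a valid sequence of eliminations, and it leaves the same configuration with $N$ halved. At $N=19$, a valid order is
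$$3,5,\dots,17,\quad1,\quad4,8,12,16,\quad18,\quad6,\quad2.$$
This leaves $10$ and $14$. With full ballots, $10$ wins by $12$ to $7$. With truncated ballots, its tally is $(4+19\alpha_0)/2+o(1)<7$. ∎

## 5 Truncating ballots in higher dimensions

Let $f$ be a probability density that is positive and twice continuously differentiable on an open set $\Omega\subseteq\mathbb R^d$ and zero elsewhere. The voters follow the corresponding measure $F$, and the candidates are independent samples from it. We will show that the winner's location is governed by
$$\Phi=f^{-2/d}\left(\frac2d\,\frac{|\nabla f|^2}{f^2}-\frac{\Delta f}{f}\right)$$
for ballot lengths in the range
$$k^{4/(d+4)}\log k\le h\le k/(\log k)^{d+1}.\tag{6}$$

An eliminated candidate can now split its votes among many neighbors, so we replace the chain of heirs with a potential function. The resulting lemma holds for arbitrary profiles. In it, two candidates are *adjacent* if some ballot lists both, and distance means graph distance.

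**Lemma 4.** *Let $c_0$ have first-round tally $t_0>0$. Let $A>0$ and $\kappa,\eta\in(0,1)$, and let $D$ be a positive integer with*
$$D>\log_2k+\frac2\kappa\log_2\frac A{t_0\eta}.$$
*Suppose every candidate within distance $D$ of $c_0$ has reach at least $A$. Suppose also that each of them, if eliminated with tally $t<A$, transfers at least $\kappa\min(t,A-t)$ to other survivors. Then the winner's reach is at least $(1-\eta)A$.*

*Proof.* Suppose not. Then every tally stays below $(1-\eta)A$, and the winner is farther than $D$ from $c_0$. Put $b=2/\kappa$ and $\psi(t)=(t/(A-t))^b$. This function is increasing and convex on $[0,A)$, and
$$\psi'(t)\min(t,A-t)\ge b\,\psi(t).$$
Give a candidate at distance $j\le D$ weight $2^{-j}$, and give all others weight $0$. Let $\Psi$ be the weighted sum of $\psi(\text{tally})$ over survivors. Initially $\Psi\ge(t_0/A)^b$, and at the end $\Psi=0$.

Suppose a candidate at distance $j<D$ is eliminated with tally $t$. Each recipient of its votes has tally at least $t$ and weight at least $2^{-j-1}$. By convexity, the recipients' terms increase in total by at least
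$$2^{-j-1}\psi'(t)\,\kappa\min(t,A-t)\ge2^{-j}\psi(t).$$
So $\Psi$ does not fall. Eliminations at distance greater than $D$ do not lower it either. Each elimination at distance exactly $D$ lowers it by at most $2^{-D}\eta^{-b}$. Thus $(t_0/A)^b\le k2^{-D}\eta^{-b}$, contradicting the choice of $D$. ∎

Next we compute reach. Write $B(v,r)$ for the open ball and $V_d$ for the volume of the unit ball. A voter $v$ lists $c$ exactly when $B(v,|v-c|)$ holds fewer than $h$ candidates. Define
$$Z_a(c)=\{v:F(B(v,|v-c|))\le a\}.$$

**Lemma 5.** *Let $\lambda=(a/V_d)^{1/d}\to0$. Uniformly for $c$ in a compact subset of $\Omega$, the set $Z_a(c)$ meets each ray from $c$ in an initial segment of length $(1+o(1))\lambda f(c)^{-1/d}$, and*
$$F(Z_a(c))=a\left(1+\frac{\lambda^2}{2d}\Phi(c)+o(\lambda^2)\right).$$

*Proof.* Fix a unit vector $\theta$, and write $f(c+s\theta)=f(c)(1+gs+Hs^2/2+o(s^2))$. Put $E=\Delta f(c)/(2(d+2)f(c))$ and $\rho=\lambda f(c)^{-1/d}$. The balls $B(c+s\theta,s)$ are nested, and their masses are
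$$V_df(c)s^d\left(1+gs+(H/2+E)s^2+o(s^2)\right).$$
This mass equals $a$ at $s=\rho-g\rho^2/d+o(\rho^2)$, which proves the first claim.

In polar coordinates, $F(Z_a(c))$ is the average over $\theta$ of
$$dV_d\int_0^sf(c+t\theta)t^{d-1}dt=V_df(c)s^d\left(1+\frac{dgs}{d+1}+\frac{dHs^2}{2(d+2)}+o(s^2)\right).$$
Dividing by the ball mass $a$ and substituting for $s$ gives
$$1-\frac{g\rho}{d+1}+\rho^2\left(\frac{g^2}d-\frac H{d+2}-E\right)+o(\rho^2).$$
The averages of $g$, $g^2$, and $H$ are $0$, $|\nabla f|^2/(df^2)$, and $\Delta f/(df)$, respectively. Substituting them gives the formula. ∎

We use the relative Vapnik–Chervonenkis inequality for balls (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). It implies that, with high probability, every ball $B$ holds $kF(B)\pm C_d(\sqrt{kF(B)\log k}+\log k)$ candidates, where $C_d$ depends only on $d$. Assume this event from now on.

Put $a_\pm=(1\pm\xi)\alpha$, where $\xi$ is a sufficiently large constant times $\sqrt{(\log k)/h}$. For every $h$ satisfying (6) and every candidate $c$,
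$$Z_{a_-}(c)\subseteq\{\text{voters who list }c\}\subseteq Z_{a_+}(c).\tag{7}$$

**Lemma 6.** *Fix a compact $U\subset\Omega$. For large $k$ and all $h$ satisfying (6), a candidate $c\in U$ eliminated with tally $t$ transfers at least $16^{-d}\min\{t,\,F(Z_{a_-}(c))-t\}$ to other survivors.*

*Proof.* Let $r(v)$ be the radius of the ball about $v$ with mass $a_-$, and let $\rho=r(c)$. By (7), voter $v$ lists every candidate within distance $r(v)$. Implicit differentiation gives $|\nabla r|=O(\rho)$ on $B(c,2\rho)$. So, for large $k$, $r$ is $\frac1{10}$-Lipschitz on this ball and lies between $0.8\rho$ and $1.2\rho$. Also, $f$ varies on it by a factor of at most $2$. By (7) and Lemma 5, the ball contains every voter who lists $c$.

*Case 1: another survivor $c'$ is within $\rho/2$ of $c$.* The set of voters counted for $c$ is star-shaped about $c$, because $B(v,|v-c|)$ shrinks as $v$ moves toward $c$. Contract this set toward $c$ by a factor of $8$. The result is a subset with mass at least $8^{-d}t/2\ge16^{-d}t$. Its voters are within $3\rho/4$ of $c'$, so their ballots all transfer.

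*Case 2: no other survivor is within $\rho/2$ of $c$.* On the ray in direction $\theta$, the set $Z_{a_-}(c)$ occupies distances $[0,s]$, where $s=r(c+s\theta)\le1.2\rho$. Suppose $c$ is the nearest survivor only up to distance $z<s$. Then $z\ge\rho/4$, and another survivor $c'$ is at distance $z$ from $c+z\theta$. Call the segment $[z,s]$ *missing*, and put $y=(s-z)/4<\rho/4$.

A voter $v$ on the segment $[z-y/2,z]$ is counted for $c$. It also lists $c'$, since
$$|v-c'|\le z+y/2\le s-3y\le r(v).$$
So this segment transfers. It has one-eighth the length of the missing segment and lies at distance at least $\rho/8$ from $c$. In polar coordinates, its mass is therefore at least $\frac12\cdot\frac18\cdot16^{-(d-1)}=16^{-d}$ times the mass of the missing segment. Integrating over $\theta$ finishes the proof, since the missing segments have total mass at least $F(Z_{a_-}(c))-t$. ∎

**Theorem 5.** *Let $f$ be positive and twice continuously differentiable on an open $\Omega\subseteq\mathbb R^d$ and zero elsewhere. Let the voters have density $f$, and draw the candidates independently from $f$. Let $K\subset\Omega$ be compact with $\max_K\Phi<\sup_\Omega\Phi$. With high probability, the winner lies outside $K$ at every length satisfying (6).*

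*Proof.* Choose a closed ball $U\subset\Omega$ and a number $\varphi$ with $\max_K\Phi<\varphi<\min_U\Phi$. Let $\lambda=(\alpha/V_d)^{1/d}$. Uniformly over the range (6), we have $\xi=o(\lambda^2)$ and $\lambda\log k\to0$. Put
$$A=\alpha\left(1+\frac{\lambda^2\varphi}{2d}\right),\qquad\eta=\lambda^3,\qquad\kappa=16^{-d}.$$

By (7) and Lemma 5, every candidate in $K$ has reach below $(1-\eta)A$. Every candidate $c\in U$ has reach at least $F(Z_{a_-}(c))\ge A$. By Lemma 6, candidates in $U$ also satisfy the transfer condition of Lemma 4.

By (7), a voter in or near $U$ lists only candidates within Euclidean distance $O(\lambda)$. Let $U/2$ and $U/4$ denote the concentric balls with one-half and one-quarter the radius. The voters in $U/4$ have their first choices in $U/2$. So some $c_0\in U/2$ has first-round tally $t_0\ge F(U/4)/k$.

We can therefore take $D=O(\log k)$ in Lemma 4. Each step in the graph from a candidate in $U$ moves a Euclidean distance $O(\lambda)$. Since $\lambda D\to0$, every candidate within $D$ steps of $c_0$ lies in $U$. Lemma 4 now gives the winner reach at least $(1-\eta)A$, so the winner is not in $K$. ∎

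If $\Phi$ is unbounded above, we may take $K$ to be any compact subset of $\Omega$, such as one containing $99.9\%$ of the voters. In low dimensions this requires very little of $f$.

**Corollary 2.** *In the setting of Theorem 5, suppose one of the following holds:*

1. *$d=1$, $\Omega$ is an interval, and $\inf_\Omega f=0$;*
2. *$d=2$, $\Omega=\mathbb R^2$, and $f$ decays faster than every power of $|x|$;*
3. *$d$ is arbitrary, $\Omega$ is the unit ball, and $f\propto1-|x|^2$.*

*Then, for each compact $K\subset\Omega$, with high probability the winner lies outside $K$ at every length satisfying (6).*

*Proof.* We show that $\sup\Phi=\infty$. In the third case this follows directly from the formula, as $|x|\to1$. In the other two, suppose $\Phi\le C$ with $C>0$.

For $d=1$, the function $q=1/(f\circ Q)$ satisfies $(\log q)''=\Phi\circ Q$. So $\log q(u)-Cu^2/2$ is concave on $(0,1)$, and hence bounded above. This contradicts $\inf f=0$.

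For $d=2$, we have $\Phi=-\Delta(\log f)/f$. Let $L(r)$ be the average of $\log f$ over the circle $|x|=r$. By the divergence theorem,
$$2\pi rL'(r)=\int_{|x|<r}\Delta\log f\ge-C.$$
Thus $L(r)\ge L(1)-\frac C{2\pi}\log r$ for $r\ge1$, contradicting the decay of $f$. ∎

## 6 Discussion

In these models, ballot length has a systematic effect on who wins, and the effect is not monotone. With normally distributed voters and many representative candidates, an intermediate length elects a far more extreme candidate than either plurality or full IRV. A moderation guarantee proved for full ballots therefore cannot be assumed to hold even in part for truncated ones.

Our results are asymptotic, and we have not optimized the constants. They do not establish an effect for three or five ranks in a race with a dozen candidates. They also assume sincere voters and candidates who resemble the electorate. Theorem 1 tolerates a small constant mismatch between the two distributions, while our proof of Theorem 5 needs them to be equal.

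Several questions remain open. On the line, we have not located the winner for $h$ between $\varepsilon k$ and $5k/6$ in general, and Theorem 3 covers only some intermediate lengths. In the plane, it would be interesting to know whether extremists already win at polylogarithmic lengths. For the standard normal density in dimension $d\ge3$, $\Phi$ is maximized on the sphere $|x|^2=2d/(d-2)$. Theorem 5 then says that the winner either approaches this sphere or escapes to infinity, and we do not know which. Finally, voters who anticipate exhaustion might save a rank for a distant front-runner, and it would be valuable to know whether this restores moderation.
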